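# The Helvetica Scenario Occurs Almost Surely

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that mode collapse in generative adversarial nets can be the almost sure outcome of training. Suppose that the discriminator is built from piecewise linear units and that its weights fluctuate, however slightly. Let the generator maximize $\log D(G(z))$ with a small constant step size. A generator network with a mean-subtracted output layer and nondegenerate features then collapses to a single point. A non-parametric generator collapses to finitely many points, even if it starts at the data distribution. In both cases the Jensen–Shannon divergence from atomless data tends to its maximum, $\log 2$. This holds in every dimension, from every initialization, and for any number of discriminator steps. For a discriminator with one hidden layer, minibatch noise supplies the fluctuation. At any depth, arbitrarily small weight noise does. With such noise, the minimax loss $\log(1-D(G(z)))$ provably avoids collapse.

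## 1 Introduction

Goodfellow et al. [1] showed that the adversarial game has the data distribution as its unique solution. They also named a way for training to fail: the *Helvetica scenario*, now called mode collapse, in which the generator sends many latent codes to one output. Their remedy was to keep the discriminator well synchronized with the generator. Their tools included piecewise linear units and minibatch gradients, and they proposed replacing the minimax generator loss by a *non-saturating* loss with the same fixed point.

We show that these three ingredients together cause collapse, and that synchronization does not prevent it. Where the discriminator's logit is affine, the non-saturating objective is concave, so a gradient step draws nearby samples together. Only a kink of the discriminator can push them apart, and it must fall between them to do so. A shrinking cluster is an ever smaller target, so with positive probability no kink ever hits it again. The minimax objective is convex on each affine piece, and the same reasoning runs in reverse.

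Theorems 1 and 2 prove almost sure collapse under the non-saturating loss. Theorem 3 rules it out under the minimax loss. Theorem 4 shows, in one dimension, that the non-saturating loss can also collapse a generator with no kinks, noise or discretization. The proofs allow the discriminator to adapt to the entire history of training.

## 2 Related work

One explanation of mode collapse is that a generator optimized against a frozen discriminator concentrates on its maximizers [2]. Another is that, against the optimal discriminator, the non-saturating gradient minimizes a mode-seeking divergence [3]. Neither establishes what alternating small steps do. Arora et al. [4] showed that generators of small support can fool discriminators of bounded capacity, and small supports were later observed experimentally [5]. Sun et al. [6] found collapsed basins in the loss landscape. Becker et al. [7] proved that a kernel model with isolated data points has approximately collapsed stable equilibria and runaway trajectories. Durr et al. [8] studied a collapse transition in a particle model. We know of no earlier theorem in which collapse occurs with probability one from every initialization and for general data.

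Positive results include local stability [9, 10], convergence of the flow with an exactly optimal discriminator [11], and convergence of kernel flows [12]. They concern deterministic dynamics. The two generator losses have the same linearization at $D\equiv\frac12$, so linear stability analysis there cannot separate them.

Our methods come from random dynamical systems. Le Jan [13] showed that local contraction of independent random diffeomorphisms produces finitely many atoms. Summing the probabilities of approaching a singularity is standard for piecewise smooth maps [14], and negative moments of distances are used in [15]. Attraction of stochastic gradient descent to simple invariant sets was studied for supervised learning in [16]. Our maps are discontinuous and chosen adaptively, so we give direct proofs.

## 3 Adversarial nets with piecewise linear discriminators

The data lie in $\Omega=[1,2]^d$. Keeping the cube away from the origin matters only in Proposition 1(b). The prior $p_z$ is uniform on a cube $Z$, and $p_{g,t}$ is the law of $G_t(z)$.

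Iteration $t$ first produces a discriminator $D_t=\sigma\circ f_t$, where $\sigma(u)=1/(1+e^{-u})$. The generator then takes one ascent step of size $\eta$ on $\phi(f_t(G(z)))$, where $\phi$ is one of
$$\phi_-(u)=\log\sigma(u)\quad\text{(non-saturating)},\qquad \phi_+(u)=-\log(1-\sigma(u))\quad\text{(minimax)}.$$
The two losses have opposite curvature:
$$\phi_\pm''=\pm\sigma'.\tag{1}$$
The logit $f_t$ is continuous and has finitely many affine pieces. At a kink, $\nabla f_t$ is the slope of one of the adjacent pieces. We write $\mathcal F_t$ for the history before iteration $t$, which includes $G_t$.

**The discriminator.** We call the sequence $(f_t)$ *restless* if there are constants $B,K\ge1$ and $0<a\le1$ with the following properties. They must hold for every $t$ and every $\mathcal F_t$-measurable choice of a point $x\in\Omega$, a unit vector $e$ and a radius $r>0$.

- **(R0)** $f_t$ is $B$-Lipschitz and $|f_t(0)|\le B$.
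- **(R1)** $P(f_t\text{ is not affine on the ball }\mathbb B(x,r)\mid\mathcal F_t)\le Kr^a$.
- **(R2)** $P(|e\cdot\nabla f_t(x)|\le r\mid\mathcal F_t)\le Kr^a$.

One result also uses a fourth property.

- **(R3)** Given $\mathcal F_t$ and the field $\nabla f_t$, the value $f_t(0)$ has density at most $K$.

Throughout, $0<\eta\le B^{-2}$. We consider two generators.

**The network generator** is
$$G_t(z)=A_t\big(h_t(z)-\bar h\big)+b_t .$$
Here $h_t$ is the last hidden layer. As in batch normalization [17], $\bar h$ is its minibatch mean during training and its population mean when defining $p_{g,t}$.

We assume that $|h_t|\le1$, that $h_t$ is $\Lambda$-Lipschitz, and that $\operatorname{Cov}h_t(z)\succeq\nu I$, for fixed $\Lambda,\nu>0$. The hidden layers may have any depth. They may be frozen, or updated by any rule that preserves these bounds.

A step draws fresh codes $z_1,\dots,z_m$, with $m\ge2$, and sets $v_i=h_t(z_i)-\bar h$ and $x_i=A_tv_i+b_t$. It computes
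$$A^+=A_t+\frac\eta m\sum_i\phi'(f_t(x_i))\nabla f_t(x_i)v_i^\top,\qquad b^+=b_t+\frac\eta m\sum_i\phi'(f_t(x_i))\nabla f_t(x_i).$$
It then projects $A^+$ onto the Frobenius ball of radius $R$ and $b^+$ onto $\Omega$. The initial parameters lie in these sets.

**The free generator** is an arbitrary measurable map $G_t:Z\to\Omega$ whose outputs follow their own gradients, as pictured in Figure 1 of [1] and implemented in [18]:
$$G_{t+1}=\Pi\circ T_t\circ G_t,\qquad T_t(x)=x+\eta\,\phi'(f_t(x))\nabla f_t(x).$$
The map $\Pi$ folds $\mathbb R^d$ onto $\Omega$ by reflection in the hyperplanes where a coordinate is an integer. We call these hyperplanes *mirrors*. The map $\Pi$ is 1-Lipschitz and is a local isometry away from the mirrors.

## 4 Theoretical Results

We verify restlessness in Section 4.1 and analyze small clusters in Section 4.2. Sections 4.3 and 4.4 treat the two losses. The letters $c,C$ denote positive constants that do not depend on time or on the current state.

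### 4.1 Restless discriminators

**Proposition 1.** *Each of the following sequences is restless, with constants independent of $\eta$ and of the number $k$ of discriminator steps.*

*(a) Take a fully connected perceptron of any depth, with biases, whose units are maxout or leaky rectifiers. Plain rectifiers are allowed if there is also a linear connection from input to output. At each iteration, let any procedure choose weights in a fixed box, and add independent noise, uniform on $[-\varsigma,\varsigma]$, to each weight. Here $\varsigma>0$ is arbitrary. Property (R3) also holds.*

*(b) Let $p_{\rm data}$ have a bounded density. Write $\hat x=(x,1)$ and take*
$$f(x)=w_0+\sum_{j=1}^N o_j\,\rho(w_j\cdot\hat x),\qquad \rho(u)=\max(u,\tau u),$$
*with $0<\tau<1$ and fixed $o_j\neq0$. Train $w$ by $k\ge1$ minibatch steps of Algorithm 1 of [1], with step size $\alpha>0$ and weight decay $\lambda$, where $0<\alpha\lambda<1$. No noise is added.*

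*Proof.* (a) Bounded weights give (R0), and the noise in the output bias gives (R3).

A unit changes branch only at a zero of a switching function. This is the pre-activation of a rectifier, or the difference of two arguments of a maxout unit. Each switching function is $C$-Lipschitz in the input. Its value at $x$ is the noise in one bias plus a quantity independent of that noise. It therefore vanishes somewhere in $\mathbb B(x,r)$ with probability at most $Cr$. A union bound gives (R1).

If there is a linear connection from input to output, its noise gives (R2) directly. Otherwise, fix one of the finitely many activation patterns. With $n$ layers of weights, $e\cdot\nabla f$ is a polynomial $F$ of degree $n$, affine in each weight. Some path through the network contributes a monomial of degree $n$ whose coefficient has absolute value at least $c$.

We claim that $P(|F|\le r)\le Cr^{1/n}$. This is clear for $n=1$. For larger $n$, write $F=wF_1+F_2$, where $w$ is a weight on that path. Then
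$$P(|F|\le r)\le P(|F_1|\le r^{1-1/n})+r^{1/n}/\varsigma,$$
and induction applies to $F_1$. Summing over patterns gives (R2).

(b) A discriminator step with real examples $X_i$ and generated examples $X_i'$ is
$$w\leftarrow(1-\alpha\lambda)w+\frac\alpha m\sum_i\Big[\sigma(-f(X_i))\nabla_wf(X_i)-\sigma(f(X_i'))\nabla_wf(X_i')\Big].$$
The bracket is bounded independently of $w$. Thus $w$ stays bounded, which gives (R0).

Condition on $\mathcal F_t$ and on all examples in the $k$ steps except one real example $X$ of the last step. Divide $\Omega$ into the at most $2^N$ activation regions of the network just before that step. On one region, the logit is an affine function $\ell$ with bounded coefficients, and unit $j$ has slope $\tau_j\in\{\tau,1\}$. For $X$ in this region, the new weights are
$$w_j=\text{const}+\tfrac\alpha m\,o_j\tau_j\,\sigma(-\ell(X))\hat X .$$
Consider the new pre-activation $w_j\cdot\hat x$. Consider also the directional derivative $\sum_jo_j\tau_j'\,w_j\cdot(e,0)$ under any fixed pattern $(\tau_j')$. Both have the form
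$$\text{const}+\mu\,\sigma(-\ell(X))\,v\cdot\hat X,$$
where $|\mu|\ge c$, the vector $v$ is bounded, and its first $d$ coordinates $v'$ satisfy $|v'|\ge1$. For the derivative, $\mu=\frac\alpha m\sum_j o_j^2\tau_j\tau_j'$, so no cancellation occurs.

By union bounds and the bound on the data density, (R1) and (R2) hold with $a=\frac12$ once we show that
$$\operatorname{vol}\{X\in\Omega:\ |\sigma(-\ell(X))\,v\cdot\hat X-y|\le r\}\le C\sqrt r\qquad\text{for all }y.\tag{2}$$
We may assume that $r\le1$ and that $y$ is bounded. On the set in (2), the function $\psi=v\cdot\hat X-y(1+e^\ell)$ satisfies $|\psi|\le Cr$. Along a line parallel to $v'$,
$$\psi'=|v'|-y\ell'e^\ell,\qquad \psi''=-y(\ell')^2e^\ell .$$
So $\psi'$ is monotone. Where $|\psi'|\le\frac12$ we have $|y\ell'e^\ell|\ge\frac12$, and hence $|\psi''|\ge1/(4|y|e^\ell)\ge c$. The part of the line in $\Omega$ thus splits into at most three intervals, on each of which $|\psi'|\ge\frac12$ or $|\psi''|\ge c$. In each, the set where $|\psi|\le Cr$ has length at most $C\sqrt r$. Fubini's theorem gives (2). ∎

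Part (a) includes a discriminator that is optimized to completion over the box before the noise is added. In part (b), adding uniform noise to the output bias of $f_t$ alone would also give (R3).

### 4.2 The fate of a small cluster

We treat both generators at once by defining a matrix $\Delta_t$ and an *anchor* $\xi_t\in\Omega$.

- For the network generator, $\Delta_t=A_t$ and $\xi_t=b_t$. The *active points* are the minibatch outputs $x_i$.
- For the free generator, fix two codes $z,z'$. Let $\Delta_t=G_t(z)-G_t(z')$ and $\xi_t=G_t(z)$. The active points are these two outputs.

The *spread* $S_t$ is the Frobenius norm of $\Delta_t$. All active points lie within $2S_t$ of the anchor, and a spread of zero remains zero. Let $S^+$ be the spread after the gradient step but before projection or folding, so that $S_{t+1}\le S^+$.

Let $e_t$ be a leading left singular vector of $\Delta_t$. By (R0), the logits at active points stay in a fixed interval. Let $c_0>0$ be the minimum of $\sigma'$ on that interval.

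**Proposition 2.** *Suppose that $S_t>0$ and that $f_t$ is affine, with slope $g$, on an open ball containing the anchor and the active points. Then there is $Y\in[0,\frac14]$ such that*
$$(S^+)^2\le(1-Y)S_t^2\quad\text{for }\phi_-,\qquad (1+2Y)S_t^2\le(S^+)^2\le2S_t^2\quad\text{for }\phi_+.$$
*For the free generator, $Y\ge\eta c_0(e_t\cdot g)^2$. For the network generator, with $u$ a unit vector along $A_t^\top g$,*
$$Y\ge\frac{\eta c_0}{dm^2}\,(e_t\cdot g)^2\,\big(u\cdot(h_t(z_1)-h_t(z_2))\big)^2.\tag{3}$$

*Proof.* We first show that the step has the form
$$\Delta^+=\Delta_t\pm\eta\,gg^\top\Delta_tM,\qquad 0\preceq M\preceq\tfrac14I.\tag{4}$$
For the free generator, (1) and the mean value theorem give (4) with a scalar $M\in[c_0,\frac14]$.

For the network generator, put $\phi_i'=\phi'(f_t(x_i))$. Since $\sum_iv_i=0$,
$$\frac1m\sum_i\phi_i'v_i=\frac1{2m^2}\sum_{i,j}(\phi_i'-\phi_j')(v_i-v_j).$$
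By (1), $\phi_i'-\phi_j'=\pm c_{ij}\,g^\top A_t(v_i-v_j)$ with $c_{ij}\in[c_0,\frac14]$. This gives (4) with
$$M=\frac1{2m^2}\sum_{i,j}c_{ij}(v_i-v_j)(v_i-v_j)^\top .$$
This matrix is at most one quarter of the empirical covariance of the features, and hence at most $\frac14I$.

Set $Y=\eta\,g^\top\Delta_tM\Delta_t^\top g/S_t^2$. Since $\eta|g|^2\le1$, we have $Y\le\frac14$. Expanding (4),
$$(S^+)^2=(1\pm2Y)S_t^2+\eta^2|g|^2\,|M\Delta_t^\top g|^2 .$$
The last term lies between $0$ and $YS_t^2/4$, which proves the bounds on $S^+$. The lower bound on $Y$ is immediate for the free generator. For (3), keep only the terms $(1,2)$ and $(2,1)$ of $M$, and use $|A_t^\top g|^2\ge(e_t\cdot g)^2S_t^2/d$. ∎

Let $E_t$ be the event that $f_t$ is affine on $\mathbb B(\xi_t,3S_t)$. We call its failure a *cut*. By (R1),
$$P(E_t^c\mid\mathcal F_t)\le3KS_t^a.\tag{5}$$
Define $r_0$ by $Kr_0^a=\frac14$. By (R1) and (R2),
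$$P\big(f_t\text{ is affine on }\mathbb B(\xi_t,r_0)\text{ and }|e_t\cdot\nabla f_t(\xi_t)|>r_0\mid\mathcal F_t\big)\ge\tfrac12.\tag{6}$$
The generator's minibatch is independent of $f_t$, so the last factor in (3) has conditional mean at least $2\nu$. Consequently, for either generator and either loss,
$$\tfrac a2\,E[Y1_{E_t}\mid\mathcal F_t]\ge\kappa\qquad\text{whenever }0<S_t\le r_0/3.\tag{7}$$
Here $\kappa=c_1\eta\le\frac18$, and $c_1>0$ does not depend on $\eta$. Put
$$\delta=(\kappa/3K)^{1/a},$$
and note that $\delta<r_0/3$.

**Proposition 3.** *Under the non-saturating loss, for every $t$,*
$$P\big(S_n=O(e^{-\kappa n/2})\text{ as }n\to\infty\mid\mathcal F_t\big)\ge1-(S_t/\delta)^a .$$

*Proof.* Assume that $S_t<\delta$. Let $U_j=S_{t+j}^a$ if there is no cut at steps $t,\dots,t+j-1$, and let $U_j=0$ otherwise. The spread does not increase before the first cut, so (7) keeps applying. Since $(1-Y)^{a/2}\le1-aY/2$, Proposition 2 gives
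$$E[U_j\mid\mathcal F_t]\le(1-\kappa)^jS_t^a.\tag{8}$$
By (5), the probability that a cut ever occurs is at most
$$3K\sum_{j\ge0}E[U_j\mid\mathcal F_t]\le3KS_t^a/\kappa=(S_t/\delta)^a .$$
By (8), $\sum_je^{\kappa j/2}U_j$ has finite mean and so is almost surely finite. If no cut occurs, this gives the stated decay. ∎

### 4.3 Collapse under the non-saturating loss

We use Lévy's zero–one law in the following form. Let $H$ be an event determined by the training run. If $P(H\mid\mathcal F_t)\ge c>0$ for all $t$, then $P(H)=1$.

**Theorem 1.** *Train the network generator with the non-saturating loss against any restless sequence of discriminators. From every initialization, almost surely,*
$$\operatorname{diam}G_t(Z)=O(e^{-\kappa t/2}).$$

*Proof.* We first show that, in any state, one step shrinks the spread by a fixed factor with probability bounded below.

Condition on $f_t$, and suppose that the event in (6) holds. The function $u\cdot h_t$ has variance at least $\nu$, so two of its values differ by at least $\sqrt\nu$. Put $l=r_0/(4R\Lambda)$. Divide the segment between the two corresponding codes into $J=\lceil\operatorname{diam}(Z)/l\rceil$ equal parts. Some consecutive division points $\zeta,\zeta'$ satisfy
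$$|\zeta-\zeta'|\le l,\qquad |u\cdot(h_t(\zeta)-h_t(\zeta'))|\ge\sqrt\nu/J .$$

Let $l'=\min\{l,\sqrt\nu/(4J\Lambda)\}$. With probability at least $c$, the code $z_1$ falls within $l'$ of $\zeta$ and all the other codes fall within $l'$ of $\zeta'$. The minibatch then has diameter at most $3l$, so
$$|x_i-b_t|\le3R\Lambda l<r_0 .$$
Proposition 2 therefore applies. The last factor in (3) is at least $\nu/(4J^2)$, so $Y\ge c$.

Thus there is $\epsilon>0$ such that, in every state,
$$P\big(S_{t+1}\le(1-\epsilon)S_t\mid\mathcal F_t\big)\ge\epsilon .$$
Choose $n$ with $(1-\epsilon)^nR\le2^{-1/a}\delta$. From any state, $n$ such steps occur in succession with probability at least $\epsilon^n$. Proposition 3 then gives exponential decay with probability at least $\frac12$. By the zero–one law, the decay is almost sure. Finally, $\operatorname{diam}G_t(Z)\le2S_t$. ∎

That argument waits for unusual minibatches. The free generator collapses without any such wait.

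**Theorem 2.** *Train the free generator with the non-saturating loss against any restless sequence of discriminators, from any $G_0$.*

*(a) Almost surely, up to a null set, $Z$ splits into at most $N_0=\lceil2^{1/a}\sqrt d/\delta\rceil^d$ classes such that*
$$|G_t(z)-G_t(z')|=O(e^{-\kappa t/2})$$
*whenever $z$ and $z'$ belong to the same class.*

*(b) For $0<\epsilon<1$, there are at most $\lceil\sqrt d/(\delta\epsilon^{1/a})\rceil^d$ fixed codes $\zeta_j$ with the following property. For every $r\in(0,1)$ and every $t\ge\kappa^{-1}\log(1/r)$, the expected mass of $p_{g,t}$ within distance $r$ of the points $G_t(\zeta_j)$ is at least $1-2\epsilon$.*

*Proof.* (a) Call two codes equivalent if they satisfy the displayed estimate. This is an equivalence relation, jointly measurable in the codes and the training run.

Partition $\Omega$ into $N_0$ cubes of diameter at most $2^{-1/a}\delta$, and fix $N_0+1$ codes. At every time, two of their outputs share a cube. By Proposition 3, the conditional probability that these two codes are equivalent is at least $\frac12$. By the zero–one law, almost surely some two of the fixed codes are equivalent.

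By Fubini's theorem, in almost every run, almost every $(N_0+1)$-tuple contains an equivalent pair. Hence at most $N_0$ classes have positive measure. The codes whose classes are null form a null set, because almost every tuple of such codes is pairwise inequivalent.

(b) Partition $\Omega$ into cubes of diameter at most $\delta\epsilon^{1/a}$. For each cube that meets $G_0(Z)$, choose one code $\zeta_j$ mapped into it. Pair an arbitrary code $z$ with the representative of its cube.

By the proof of Proposition 3, this pair is ever cut with probability at most $\epsilon$. By (8) and Markov's inequality, the probability that it is uncut and has $S_t>r$ is at most $e^{-\kappa t}\epsilon\,\delta^ar^{-a}\le\epsilon$. Integrating over $z$ completes the proof. ∎

**Corollary.** *In Theorems 1 and 2, if $p_{\rm data}$ has no atoms, then $JSD(p_{\rm data}\|p_{g,t})\to\log2$ almost surely.*

*Proof.* For each $r>0$, a bounded number of moving balls of radius $r$ carry $p_{g,t}$-mass tending to one. Since $p_{\rm data}$ is atomless on a compact set, $\sup_xp_{\rm data}(\mathbb B(x,r))\to0$ as $r\to0$. So there are sets whose generated mass tends to one and whose data mass tends to zero. Apply the data processing inequality to their indicators, and recall that $JSD\le\log2$. ∎

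Thus the criterion $C(G)=-\log4+2\,JSD$ of [1] tends to its global *maximum*. For the free generator this happens even when $p_{g,0}=p_{\rm data}$. Proposition 2 of [1] is not contradicted, since it assumes an unrestricted optimal discriminator and updates made directly to the density.

### 4.4 No collapse under the minimax loss

**Theorem 3.** *Use the minimax loss against a restless sequence of discriminators, and let $S_0>0$.*

*(a) If (R3) holds, then for either generator there are $\beta,C>0$ such that*
$$P(S_t\le r)\le(S_0^{-\beta}+C)\,r^\beta\qquad\text{for all }t\ge0\text{ and }r>0.$$
*In particular, $P(S_t\to0)=0$.*

*(b) For the network generator, even without (R3), there is $s_1>0$ such that almost surely either $A_t$ is exactly zero at some finite time or $\limsup_tS_t\ge s_1$.*

*Proof.* (a) Take $m=2$ for the free generator. We first show that
$$P(S_{t+1}\le rS_t\mid\mathcal F_t)\le Cr^{1/m}\qquad(0<r<1).\tag{9}$$
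Condition also on the field $\nabla f_t$ and on the generator's minibatch. Then $y=e^{f_t(0)}$ has a bounded density on $[e^{-B},e^B]$. At each active point $x_i$,
$$\phi_+'(f_t(x_i))=\frac{q_iy}{1+q_iy},$$
where $q_i=e^{f_t(x_i)-f_t(0)}$ is fixed and bounded.

For the network generator it follows that
$$\frac{\langle A^+,A_t\rangle}{S_t^2}=\frac{F(y)}{\prod_i(1+q_iy)},$$
where $F$ is a polynomial of degree at most $m$ with $F(0)=1$. The event in (9) forces $\|A^+\|_F\le rS_t$, and hence $|F(y)|\le Cr$. Write $F(y)=\prod_j(1-y/y_j)$ over its complex roots. For small $r$, some factor has modulus at most $(Cr)^{1/m}\le\frac12$. Then $y$ is within $2e^B(Cr)^{1/m}$ of a root, which proves (9).

For the free generator, with active points $x,x'$, we have $S_{t+1}=|T_tx-\iota T_tx'|$ for one of boundedly many compositions $\iota$ of mirror reflections. Also $|x-\iota x'|\ge S_t$, because $\Pi$ is 1-Lipschitz and $\Pi\iota=\Pi$. Apply the same polynomial argument to
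$$\langle T_tx-\iota T_tx',\,x-\iota x'\rangle\,/\,|x-\iota x'|^2$$
and sum over $\iota$. This proves (9) again.

Set $\beta=1/(4m)$. By (9), the spread stays positive almost surely, and
$$E[(S_t/S_{t+1})^{2\beta}\mid\mathcal F_t]\le C.\tag{10}$$

Call a step *bad* if there is a cut or if $S_{t+1}\ne S^+$. For small $S_t$, a step is bad with conditional probability at most $CS_t^{a/2}$. For the network generator this follows from (5), since the projection is inactive on $E_t$ when $S_t\le R/2$.

For the free generator we must also bound the chance that a mirror lies within $2S_t$ of $T_tx$. By (R2), outside an event of probability $CS_t^{a/2}$, every coordinate of $\nabla f_t(x)$ exceeds $\sqrt{S_t}$ in modulus. By (R3), each coordinate of $T_tx$ then has conditional density at most $C/\sqrt{S_t}$. The remaining probability is therefore at most $C\sqrt{S_t}$.

On a step that is not bad, Proposition 2 gives
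$$(S_t/S_{t+1})^\beta\le(1+2Y)^{-\beta/2}\le1-\beta Y/2 .$$
Use (7) on these steps, and Cauchy–Schwarz with (10) on the bad ones. For small $S_t$,
$$E[(S_t/S_{t+1})^\beta\mid\mathcal F_t]\le1-\beta\kappa+CS_t^{a/4}.$$
Below a fixed threshold for $S_t$, the right side is at most $1-\beta\kappa/2$. Above that threshold, (10) bounds $E[S_{t+1}^{-\beta}\mid\mathcal F_t]$ by a constant. Hence
$$E\,S_{t+1}^{-\beta}\le(1-\beta\kappa/2)\,E\,S_t^{-\beta}+C .$$
Iterating gives $E\,S_t^{-\beta}\le S_0^{-\beta}+C$. Markov's inequality and Fatou's lemma give the two claims.

(b) Choose $s_1\le\min\{r_0/3,R/2\}$ so small that $3K(2s_1)^a/\kappa\le\frac12$. Start from any state with $0<S_t<s_1$, and run until there is a cut or the spread reaches $s_1$.

On uncut steps the spread does not decrease and at most doubles. Since $(1+2Y)^{a/2}\ge1+aY/2$, inequality (7) gives
$$E[(S_{n+1}^a-S_n^a)1_{E_n}\mid\mathcal F_n]\ge\kappa S_n^a .$$
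Summing over the steps of the run yields $\kappa\,E\sum_nS_n^a\le(2s_1)^a$. The run therefore ends almost surely. By (5), it ends in a cut with probability at most $\frac12$.

So from every nonzero state, the spread reaches $s_1$ with probability at least $\frac12$. For each $n$, apply Lévy's law to the event that $S_t\ge s_1$ for some $t\ge n$. Its conditional probabilities converge to its indicator, so it holds almost surely on the runs in which the spread never vanishes. ∎

### 4.5 Collapse without kinks or noise

The curvature in (1) can also overcome a smooth discriminator. In this subsection the sample space is $\mathbb R$.

Let $\chi\ge0$ be a smooth, even, positive definite function supported in $[-1,1]$, with $\chi(0)=1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\chi(x-y)$. We consider the exact, unregularized gradient flow of a kernel discriminator [19] and a free generator:
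$$\partial_tf=\gamma\,\chi*\big(\sigma(-f)p_{\rm data}-\sigma(f)p_g\big),\qquad \partial_tG=\sigma(-f(G))\,f'(G).$$
The ratio $\gamma$ of learning rates plays the role of $k$. Solutions exist for all time by Picard iteration, since $\chi$ is smooth and $\sigma$ is bounded.

**Theorem 4.** *Let $p_{\rm data}$ be supported in $(-\infty,-2]$. For every $\gamma>0$, there are a smooth bounded $f_0$ and an $\epsilon>0$ such that, whenever $G_0(Z)\subset[0,\epsilon]$, the diameter of $G_t(Z)$ decays exponentially.*

The cluster moves away from the data, like the runaway trajectories of [7]. The new point is that it contracts as it moves.

*Proof.* Let $f_0(x)=-s_0\int_x^\infty\chi$. By the intermediate value theorem, we can choose $s_0>0$ so that $s_0^2=\gamma e^{f_0(0)}$. Let $g$ be $f$ minus the time integral of the data term. Then $g\le0$, $g'\in\mathcal H$, and $g=f$ on $(-1,\infty)$.

Let $X$ and $X+\omega$ be the trajectories starting at $0$ and $\epsilon$. They enclose all the outputs. Put
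$$u=g(X),\qquad s=g'(X),\qquad Q=\frac{s^2}{\gamma e^u},\qquad L=\frac{\|g'\|_{\mathcal H}^2}{\gamma}-e^u(1+\log Q).$$
Since $|s|\le\|g'\|_{\mathcal H}$, we have $L\ge e^u(Q-1-\log Q)$. Initially $Q=1$ and $L=0$.

Fix a small $\omega_0\le1$. Consider the longest initial time interval on which
$$s>0,\qquad \tfrac12<Q<2,\qquad \|g'\|_{\mathcal H}^2<4\gamma,\qquad \omega<\omega_0 .\tag{11}$$
On this interval $X$ increases, and $\sigma(g)\le C\sigma(u)$ on the cluster. Also
$$\gamma\sigma(u)\,dt=\sqrt{\gamma e^u/Q}\;dX\le\sqrt{2\gamma}\;dX .$$
The function $g$ changes at a point $x$ only while $X\in[x-2,x+1]$. Therefore $g$ and its first three derivatives are bounded, uniformly in time and in $\epsilon$. In particular, $u$ is bounded and $c\le s\le C$.

Write $\partial_tg=-\gamma\sigma(u)\chi(\cdot-X)+\mathcal E$. The remainder satisfies $\|\mathcal E\|_{\mathcal H}+\|\mathcal E'\|_{\mathcal H}\le C\omega$. The reproducing property and $\chi'(0)=0$ give
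$$\dot u=\gamma\sigma(u)(Q-1)+O(\omega),\qquad \dot s/s=\sigma(-u)g''(X)+O(\omega),$$
$$\frac d{dt}\frac{\|g'\|_{\mathcal H}^2}{\gamma}=2\sigma(u)g''(X)+O(\omega)=2e^u\dot s/s+O(\omega).$$
It follows that
$$\dot L=-\gamma e^u\sigma(u)(Q-1)\log Q+O(\omega)\le C\omega .$$
Taylor expansion of the velocity field gives
$$\dot\omega/\omega=\sigma(-u)g''(X)-\sigma'(u)s^2+O(\omega)\le\dot s/s-c,$$
provided $\omega_0$ is small. Hence $\omega\le C\epsilon e^{-ct}$ and $L\le C\epsilon$.

For small $\epsilon$, these bounds keep $Q$ close to one and keep all the inequalities in (11) true with a fixed margin. The interval is therefore infinite. ∎

With the minimax loss, this cannot happen to a generator with a smooth, compactly supported density, for as long as it stays in $(-1,\infty)$. There the reproducing property gives
$$\frac d{dt}\Big(\int p_g\log p_g+\frac{\|g'\|_{\mathcal H}^2}{2\gamma}\Big)=-\int\sigma'(g)(g')^2\,p_g\le0,$$
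so the entropy of $p_g$ remains bounded below.

## 5 Advantages and disadvantages

The non-saturating loss was introduced for its stronger gradients early in training. Table 1 records what it costs in the long run.

| | Non-saturating loss | Minimax loss |
|---|---|---|
| Step on one affine piece | Contracts | Expands |
| Network generator | Collapses to one moving point almost surely | Collapses with probability zero |
| Free generator | Collapses to finitely many moving points almost surely | Two given distinct outputs merge with probability zero |

*Table 1: The two losses against a discriminator satisfying (R0)–(R3). No entry depends on $k$.*

The main advantage of the analysis is that it needs no information about what the discriminator has learned. It also suggests why averaging the updates hides the effect. If a kink separates two points at distance $r$ with probability of order $r$, and pushes them apart by order $\eta$, its mean effect can balance a contraction of order $\eta r$. On a typical run with small $r$, however, that push never comes.

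The results also have limits. The generator uses a constant step size and no momentum. Theorem 1 requires mean subtraction and nondegenerate features, and its proof allows an extremely long wait unless the spread is already below $\delta$. Theorem 2(b) takes only $O(\eta^{-1}\log(1/r))$ steps, with a constant that depends on the discriminator's noise. Its bound on the number of points is of order $\eta^{-d/a}$, so the collapsed distribution may still be close to the data in Wasserstein distance. Theorem 3 excludes collapse but does not prove convergence to the data.

## 6 Conclusions and future work

In the models studied here, the Helvetica scenario occurs almost surely under the non-saturating loss, however many discriminator steps are taken. Changing only the generator's loss removes it. Several questions remain.

1. *Deep discriminators.* Does minibatch noise alone give enough restlessness when all layers are trained?
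2. *Time scales.* How long does a network generator typically survive before it collapses?
3. *Support size.* Is the number of surviving points governed by the size of the discriminator, as the experiments in [5] suggest?
4. *Other updates.* Do the conclusions persist with momentum, or with smooth activations in higher dimensions?
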